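\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CG}{\mathscr{C}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title{\bf Probabilistic analysis of the Grassmann condition number\\
by comparison with linear subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the probability that a random $m$-dimensional subspace of $\R^n$ misses a convex cone
by an angle smaller than~$\alpha$. It is at most twice an average of the corresponding
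probabilities for linear subspaces, and each of these is at most $\sqrt{m(n-m)}\,\alpha$.
This gives a short proof of the theorem of Amelunxen and B\"urgisser on the Grassmann condition
number $\CG(A)$ of a Gaussian matrix $A\in\R^{m\times n}$, in a stronger form: for every regular
cone, $\Prob[\CG(A)>t]<4.2\sqrt{m(n-m)}/t$ for all $t>0$, and $\E[\ln\CG(A)]<\ln(n)+1.75$.
The proof uses the faces of polyhedral cones, orthogonal invariance, and calculus in one variable.
\end{abstract}

\section{Introduction}

The number of iterations that an interior-point method spends on a conic feasibility problem can
be bounded in terms of the logarithm of a condition number~\cite{Ren,VRP}. To turn this into an
average-case bound, as proposed by Smale~\cite{Sm}, one has to know how often a random input is
badly conditioned. For general convex cones, this question was answered by Amelunxen and
B\"urgisser~\cite{AB15}. Their proof rests on a tube formula in the Grassmann manifold, which they
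derive with a good deal of Riemannian geometry.

In this paper we deduce their theorem from the special case where the cone is a linear subspace.
Both the reduction and the special case are elementary.

The setting is as follows. A closed convex cone $C\subseteq\R^n$ is \emph{regular} if it has
interior points and contains no line. Its \emph{polar cone} is
$\breve C:=\{y\mid \langle x,y\rangle\le0\text{ for all }x\in C\}$. Given $A\in\R^{m\times n}$,
the \emph{homogeneous convex feasibility problem} asks which of the following systems has a
nonzero solution:
\begin{align}
 & Ax=0,\quad x\in\breve C, \tag{P}\\
 & A^Ty\in C. \tag{D}
\end{align}
Throughout, we assume $1\le m<n$ and write $k:=n-m$.

\subsection{Grassmann condition number}

If $A$ has full rank, the answer depends only on $W=\im A^T$. This is a point of the Grassmann
manifold $\Gr_{n,m}$ of $m$-dimensional subspaces of~$\R^n$. The two systems correspond to the sets
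\[
 \mathcal P_m(C):=\{W\mid W^\perp\cap\breve C\ne\{0\}\},\qquad
 \mathcal D_m(C):=\{W\mid W\cap C\neq\{0\}\}.
\]
The subspaces in $\Sigma_m(C):=\mathcal P_m(C)\cap\mathcal D_m(C)$ are called \emph{ill-posed}.
Let $\Pi_W$ be the orthogonal projection onto~$W$. We measure distances in $\Gr_{n,m}$ with the
spectral norm, $d_p(W,W'):=\|\Pi_W-\Pi_{W'}\|$.

\begin{definition}[\cite{AB12}, see also \cite{BF}]
The \emph{Grassmann condition number} of $W\in\Gr_{n,m}$ with respect to the regular cone $C$ is
$\CG(W):=1/d_p(W,\Sigma_m(C))\in[1,\infty]$. For $A$ of full rank, $\CG(A):=\CG(\im A^T)$.
\end{definition}

If the entries of $A$ are independent standard Gaussians, then $\im A^T$ has the uniform, that is,
the $O(n)$-invariant distribution on $\Gr_{n,m}$. A random subspace $W$ will always have this
distribution. Note that $W^\perp$ is then uniform in $\Gr_{n,k}$.

\subsection{Main results I: probabilistic analysis}

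\begin{thm}\label{thm:main}
For every regular cone $C\subseteq\R^n$, a standard Gaussian matrix $A\in\R^{m\times n}$ satisfies
\begin{align*}
 \Prob[\CG(A)>t] &\;<\; 4.2\,\sqrt{m(n-m)}\;\frac1t\qquad\text{for all }t>0,\\
 \E[\ln\CG(A)] &\;<\; \ln(n)+1.75 .
\end{align*}
\end{thm}

The main theorem of Amelunxen and B\"urgisser \cite[Thm.~1.2]{AB15} assumes $n\ge3$. It gives the
tail bound with the constant~$6$ for $t>n^{3/2}$, and the bound $1.5\ln(n)+1.5$ for the
expectation. Since $0.5\ln(n)>0.25$, Theorem~\ref{thm:main} implies both statements.

We are not aware of an earlier proof for general cones other than the one
in~\cite{Am,AB15}. Amelunxen and Lotz~\cite{AL14,AL17} study conic condition numbers through
Gaussian comparison inequalities and concentration of measure. As they explain
in~\cite[\S1.1]{AL14}, the tail bounds obtained in this way do not tend to zero as $t\to\infty$,
so they do not control the expected logarithm.

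\subsection{Faces and intrinsic volumes}

Let $C\subseteq\R^n$ be a polyhedral cone. For a face $F$ of $C$, let $L_F$ be its linear span and
$N_F:=\breve C\cap L_F^\perp$ its normal cone. The set $\relint F+N_F$ consists of the points whose
nearest point in $C$ lies in the relative interior of~$F$. These sets therefore partition~$\R^n$.
If $g\in\R^n$ is a standard Gaussian vector, their Gaussian measures are
\begin{equation}\label{eq:vF}
 v_F:=\Prob[\Pi_{L_F}g\in F]\cdot\Prob[\Pi_{L_F^\perp}g\in N_F].
\end{equation}
The \emph{intrinsic volumes} of $C$ are the numbers $V_j(C):=\sum_{\dim F=j}v_F$;
see~\cite[\S6.5]{SW} or~\cite{MT}. For Theorem~\ref{thm:main} we only need that they are
nonnegative and that, because of the partition,
\begin{equation}\label{eq:sum}
 V_0(C)+\dots+V_n(C)=1 .
\end{equation}

\subsection{Main results II: comparison with linear subspaces}

The \emph{angle} between a closed convex cone $C\ne\{0\}$ and a subspace $W$ is
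\[
 \angle(C,W):=\arccos\,\max\{\|\Pi_Wx\|\mid x\in C,\ \|x\|=1\}\;\in\;[0,\tfrac\pi2].
\]
It is the spherical distance between $C\cap S^{n-1}$ and $W\cap S^{n-1}$. We call a unit vector
$x\in C$ that attains the maximum a \emph{closest direction} of $C$ to~$W$. Below, $\R^j$ stands
for $\R^j\times0\subseteq\R^n$.

\begin{thm}\label{thm:comp}
Let $C\ne\{0\}$ be a polyhedral cone in $\R^n$, let $W\in\Gr_{n,m}$ be uniformly random, and let
$0<\alpha\le\frac\pi2$. Then
\begin{equation}\label{eq:comp}
 \Prob[\,0<\angle(C,W)<\alpha\,]\;\le\;2\sum_{j=1}^{k}V_j(C)\,\Prob[\,\angle(\R^j,W)<\alpha\,].
\end{equation}
\end{thm}

The probabilities on the right-hand side no longer involve the cone. They obey the following bound.

\begin{proposition}\label{prop:lin}
Let $L\subseteq\R^n$ be a subspace with $1\le\dim L\le k$. Then, for $W$ and $\alpha$ as above,
\[
 \Prob[\,\angle(L,W)<\alpha\,]\;\le\;\sqrt{mk}\;\alpha .
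\]
\end{proposition}

Estimates of this kind are known. For $\dim L=k$, the sine of the angle is the smallest singular
value of a square corner of a random orthogonal matrix. Ballard, Demmel, Dumitriu and
Rusciano~\cite[\S3]{BDDR} use its exact hypergeometric density to obtain the bound
$2.02\sqrt{mk}\sin\alpha$ for $m,k>30$. We give a direct proof that needs no density.

\subsection{Basic outline of the proof}

In~\cite{AB15}, the cone is approximated by smooth cones, and $\Sigma_m(C)$ is identified with a
Grassmann bundle over the boundary of $C\cap S^{n-1}$. The Jacobian of the normal exponential map
is then computed, averaged over the fibers, and estimated. We approximate by polyhedral cones
instead, which makes these steps unnecessary.

If $W$ misses a polyhedral cone, then it makes the same angle with the cone as with the span $L_F$
of some face. A union bound over the faces would be useless, as there may be arbitrarily many.
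However, the face $F$ can only be the relevant one if the closest direction $x\in L_F$ lies in $F$
and a certain gradient $y\in L_F^\perp$ lies in~$N_F$. Rotating $L_F$ and $L_F^\perp$ independently
leaves the angle unchanged and randomizes $x$ and~$y$. So, given the angle, this happens with
probability at most $2v_F$, and the weights $v_F$ add up to one.

For $m=1$, this is the familiar polyhedral proof of the spherical Steiner formula; see
McMullen~\cite{McM}, Schneider and Weil~\cite[Thm.~6.5.1]{SW}, and McCoy and Tropp~\cite{MT}. Our
observation is that this proof survives, as an inequality, when the random point is replaced by a
random subspace. The optimality conditions that we use are standard for cone-constrained
eigenvalues and critical angles~\cite{ST,SS}. The proof of Proposition~\ref{prop:lin} follows the
classical method of Crofton and Rice: we turn $W$ in a random plane and count level crossings of
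the angle.

\subsection{Outline of paper}

Section~\ref{se:prelim} contains three simple facts about angles. We prove Theorem~\ref{thm:comp}
in Section~\ref{se:comp} and deduce Theorem~\ref{thm:main} in Section~\ref{se:main}. The proof of
Proposition~\ref{prop:lin} is supplied in Section~\ref{se:lin}. The appendix is not needed for any
of this. It shows that Theorem~\ref{thm:comp} also yields a sharper form of the tube bound
in~\cite[Thm.~1.5]{AB15}.

\section{Preliminaries on angles}\label{se:prelim}

\subsection{Angles and condition}

For a closed convex cone $C$ other than $\{0\}$ and $\R^n$, put
\[
 \delta_C(W):=\max\{\angle(C,W),\,\angle(\breve C,W^\perp)\}.
\]
The next lemma is the easy half of \cite[Prop.~1.6]{AB12}.

\begin{lemma}\label{le:dist}
If $C$ is regular, then $\sin\delta_C(W)\le1/\CG(W)$.
\end{lemma}

\begin{proof}
Let $W'\in\Sigma_m(C)$ and choose a unit vector $x\in C\cap W'$. Then
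\[
 \sin\angle(C,W)\le\|x-\Pi_Wx\|=\|(\Pi_{W'}-\Pi_W)x\|\le d_p(W,W').
\]
In the same way, $\sin\angle(\breve C,W^\perp)\le d_p(W^\perp,W'^\perp)=d_p(W,W')$.
\end{proof}

\subsection{General position}

\begin{lemma}\label{le:generic}
Let $L$ be a subspace of dimension $j$, where $1\le j\le k$. Then almost surely
$0<\angle(L,W)<\frac\pi2$, and the closest direction of $L$ to $W$ is unique up to sign.
\end{lemma}

\begin{proof}
We may take $L=\R^j$ and $W=\im A^T$ with $A$ Gaussian. Let $M$ be the upper left $j\times j$
block of $\Pi_W=A^T(AA^T)^{-1}A$. We have to show that the largest eigenvalue of $M$ is simple and
lies in $(0,1)$.

The rank of $M$ is at most $r:=\min\{j,m\}$. Hence $\det(\lambda I-M)=\lambda^{j-r}p(\lambda)$
with $p$ monic of degree~$r$, and it suffices that $p(0)\,p(1)\disc(p)\neq0$. This expression is a
rational function of~$A$, so it is almost surely nonzero if it is nonzero for one~$A$. Take the
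matrix whose $i$th row is $e_{k+i}+i\,e_i$ for $i\le r$ and $e_{k+i}$ for $r<i\le m$. The roots of
$p$ are then the distinct numbers $i^2/(1+i^2)\in(0,1)$, $1\le i\le r$.
\end{proof}

\begin{lemma}\label{le:null}
If $C$ is a polyhedral cone other than $\{0\}$ and $\R^n$, then $\delta_C(W)>0$ almost surely.
\end{lemma}

\begin{proof}
If $\delta_C(W)=0$, there are nonzero vectors $x\in C\cap W$ and $y\in\breve C\cap W^\perp$. Let
$F$ be the face with $x\in\relint F$. The linear form $\langle y,\cdot\rangle$ is nonpositive on
$F$ and vanishes at~$x$, so it vanishes on~$L_F$. Thus
\[
 L_F\cap W\ne\{0\}\qquad\text{and}\qquad L_F^\perp\cap W^\perp\ne\{0\}.
\]
If $\dim F\le k$, the first event has probability zero by Lemma~\ref{le:generic}. Otherwise
$\dim L_F^\perp<m$, and the second event has probability zero by the same lemma applied
to~$W^\perp$. There are only finitely many faces.
\end{proof}

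\section{Deriving the comparison inequality}\label{se:comp}

\subsection{Optimality conditions}

To a unit vector $x$ and a subspace $W$ we assign the vector
\[
 y_W(x):=\Pi_Wx-\lambda x,\qquad\text{where }\lambda:=\|\Pi_Wx\|^2 .
\]
Since $\langle x,\Pi_Wx\rangle=\lambda$, we have $\|y_W(x)\|^2=\lambda(1-\lambda)$.

\begin{lemma}\label{le:face}
Let $x$ be a closest direction of a polyhedral cone $C$ to $W$, and let $F$ be the face with
$x\in\relint F$. Then $y_W(x)\in N_F$, and $x$ is also a closest direction of $L_F$ to~$W$.
\end{lemma}

\begin{proof}
Write $y:=y_W(x)$. The quadratic form $q(z):=\|\Pi_Wz\|^2-\lambda\|z\|^2$ is nonpositive on $C$
and vanishes at~$x$. Therefore
\[
 2s\,\langle y,z\rangle+s^2q(z)\;=\;q(x+sz)\;\le\;0\qquad\text{whenever }x+sz\in C .
\]
For $z\in C$ this applies to all $s>0$, and $s\to0$ gives $\langle y,z\rangle\le0$. For $z\in L_F$
it applies to all small $s$ of either sign, which gives first $\langle y,z\rangle=0$ and then
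$q(z)\le0$. So $y\in\breve C\cap L_F^\perp$, and $\|\Pi_Wz\|^2\le\lambda$ for all unit vectors
$z\in L_F$.
\end{proof}

\subsection{Averaging over rotations}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For a face $F$ with $1\le\dim F\le k$, let $E_F$ be the set of those $W\in\Gr_{n,m}$ for which
\begin{enumerate}
 \item[(i)] $\angle(L_F,W)<\alpha$, and
 \item[(ii)] some closest direction $x$ of $L_F$ to $W$ satisfies $(x,y_W(x))\in F\times N_F$.
\end{enumerate}
This is a Borel set, as (i) is an open and (ii) a closed condition.

Suppose that $0<\angle(C,W)<\alpha$, and let $F$ be as in Lemma~\ref{le:face}. Then
$\angle(L_F,W)=\angle(C,W)>0$. Hence $L_F\cap W=\{0\}$, so that $1\le\dim F\le k$, and $W\in E_F$.
The event in~\eqref{eq:comp} is thus covered by the sets~$E_F$, and it remains to prove
\begin{equation}\label{eq:EF}
 \Prob[W\in E_F]\;\le\;2v_F\,\Prob[\angle(L_F,W)<\alpha].
\end{equation}

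Write $L:=L_F$. Fix a subspace $W$ that satisfies the conclusion of Lemma~\ref{le:generic}. Let
$\pm x$ be the closest directions of $L$ to~$W$, and put $y:=y_W(x)$. We have $y\in L^\perp$ by
Lemma~\ref{le:face} applied to the cone~$L$, and $y\ne0$ because $0<\lambda<1$.

Let $Q$ be uniformly random in the group $O(L)\times O(L^\perp)\subseteq O(n)$. Since $QL=L$, we
have $\angle(L,QW)=\angle(L,W)$, the closest directions of $L$ to $QW$ are $\pm Qx$, and
$y_{QW}(\pm Qx)=\pm Qy$. The vectors $Qx$ and $Qy/\|y\|$ are independent and uniform on the unit
spheres of $L$ and~$L^\perp$. So, by~\eqref{eq:vF}, each of the two pairs $\pm(Qx,Qy)$ lies in
$F\times N_F$ with probability~$v_F$. It follows that
\[
 \Prob_Q[QW\in E_F]\;\le\;2v_F\cdot\mathbf 1_{\{\angle(L,W)<\alpha\}} .
\]
Now take the expectation over a uniformly random $W$, independent of~$Q$. Then $QW$ is uniform as
well, and we obtain~\eqref{eq:EF}.
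\end{proof}

\section{Condition number estimates}\label{se:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that, for $0<\alpha\le\frac\pi2$,
\begin{equation}\label{eq:delta}
 \Prob[\delta_C(W)<\alpha]\;\le\;4\sqrt{mk}\;\alpha .
\end{equation}
First let $C$ be any polyhedral cone other than $\{0\}$ and $\R^n$. By Lemma~\ref{le:null}, the
left-hand side is at most
\[
 \Prob[\,0<\angle(C,W)<\alpha\,]+\Prob[\,0<\angle(\breve C,W^\perp)<\alpha\,].
\]
The first term is at most $2\sqrt{mk}\,\alpha$ by Theorem~\ref{thm:comp},
Proposition~\ref{prop:lin} and~\eqref{eq:sum}. The same holds for the second term, since
$\breve C$ is polyhedral and the bound is symmetric in $m$ and~$k$.

Now let $C$ be regular. Choose a dense sequence $x_1,x_2,\dots$ in $C\cap S^{n-1}$, and let $C_N$
be the polyhedral cone generated by $x_1,\dots,x_N$. For every $W$ we have
$\angle(C_N,W)\to\angle(C,W)$. Moreover, $\angle(\breve C_N,W^\perp)\le\angle(\breve C,W^\perp)$,
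because $\breve C_N\supseteq\breve C$. So $\delta_C(W)<\alpha$ implies $\delta_{C_N}(W)<\alpha$ for
all large~$N$, and Fatou's lemma gives~\eqref{eq:delta} for~$C$.

Put $c:=4.2\sqrt{mk}$. For $t\ge2$ we have $\arcsin(1/t)\le\pi/(3t)$ by convexity. Hence
Lemma~\ref{le:dist} and~\eqref{eq:delta} yield
\[
 \Prob[\CG(A)>t]\;\le\;\Prob[\delta_C(W)<\arcsin(1/t)]
 \;\le\;\frac{4\pi}{3}\,\frac{\sqrt{mk}}{t}\;<\;\frac ct .
\]
For $t<2$ the tail bound holds because $c/t>1$. Finally, since $\sqrt{mk}\le n/2$,
\[
 \E[\ln\CG(A)]\le\int_0^\infty\min\{1,ce^{-s}\}\,ds=\ln(c)+1\le\ln(2.1\,n)+1<\ln(n)+1.75 .
 \qedhere
\]
\end{proof}

\section{The angle with a linear subspace}\label{se:lin}

We still have to prove Proposition~\ref{prop:lin}. We use the change of variables formula in one
dimension \cite[3.2.5]{Fed}: a Lipschitz function $f\colon[0,\pi)\to[0,\infty)$ is differentiable
almost everywhere, and
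\begin{equation}\label{eq:area}
 \int_0^\pi|f'(s)|\,\mathbf 1_{\{f(s)<\alpha\}}\,ds
 =\int_0^\alpha\#\{s\in[0,\pi)\mid f(s)=\beta\}\,d\beta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $(b_1,\dots,b_{m-1},u,v)$ be a uniformly random orthonormal $(m+1)$-tuple in~$\R^n$. For
$s\in\R$ define
\[
 u_s:=u\cos s+v\sin s,\qquad B_s:=(b_1,\dots,b_{m-1},u_s)\in\R^{n\times m},\qquad W_s:=\im B_s .
\]
Then $W:=W_0$ is uniform in $\Gr_{n,m}$. Given $W$, the vectors $u$ and $v$ are independent and
uniform on the unit spheres of $W$ and~$W^\perp$.

The function $f(s):=\angle(L,W_s)$ is $1$-Lipschitz, since a plane rotation by $s'-s$ takes $W_s$
to~$W_{s'}$. Rotating the pair $(u,v)$ in its plane does not change the distribution of the tuple,
so $f(s+\cdot)$ has the same distribution as~$f$. By Fubini's theorem, $f$ is therefore almost
surely differentiable at~$0$, and
\begin{equation}\label{eq:stat}
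 \E\big[\,|f'(0)|\,\mathbf 1_{\{f(0)<\alpha\}}\big]
 =\frac1\pi\,\E\int_0^\pi|f'(s)|\,\mathbf 1_{\{f(s)<\alpha\}}\,ds .
\end{equation}

(1) \emph{The right-hand side of~\eqref{eq:stat} is at most $2\alpha/\pi$.}
We have $\cos f(s)=\|\Pi_{W_s}\Pi_L\|=\|\Pi_LB_s\|$. So, if $f(s)=\beta$, then $\cos^2\beta$ is an
eigenvalue of $B_s^T\Pi_LB_s$, that is,
\[
 D_\beta(s):=\det\big(B_s^T(\Pi_L-\cos^2\!\beta\;I_n)B_s\big)=0 .
\]
The determinant is linear in the last row of $B_s^T$ and in the last column of~$B_s$. Hence
$D_\beta(s)$ is a quadratic form in $(\cos s,\sin s)$. For all but at most $m$ values of
$\beta\in[0,\frac\pi2]$ we have $D_\beta(0)\ne0$, and then $D_\beta$ has at most two zeros in
$[0,\pi)$. So the integral in~\eqref{eq:area} is at most~$2\alpha$.

(2) \emph{The left-hand side of~\eqref{eq:stat} is at least
$\frac{2}{\pi\sqrt{mk}}\Prob[f(0)<\alpha]$.}
By Lemma~\ref{le:generic} we may assume $\theta:=f(0)\in(0,\frac\pi2)$. Write a closest direction
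of $L$ to $W$ as $x=w\cos\theta+z\sin\theta$, with unit vectors $w\in W$ and $z\in W^\perp$. Up to
sign, these vectors are determined by~$W$. For all $s$ we have
\[
 \cos^2f(s)\;\ge\;\|\Pi_{W_s}x\|^2=\sum_{i<m}\langle x,b_i\rangle^2+\langle x,u_s\rangle^2,
\]
with equality at $s=0$. So, if $f'(0)$ exists, both sides have the same derivative at~$0$. This
says that $-2\cos\theta\sin\theta\,f'(0)=2\langle x,u\rangle\langle x,v\rangle$, and hence
\[
 |f'(0)|=|\langle w,u\rangle|\cdot|\langle z,v\rangle| .
\]
A coordinate of a uniformly random unit vector in $\R^d$ has mean absolute value
$\E|g_1|/\E\|g\|\ge\sqrt{2/(\pi d)}$, where $g\in\R^d$ is standard Gaussian. Using this with $d=m$
and $d=k$, we get $\E\big[\,|f'(0)|\bigm|W\big]\ge2/(\pi\sqrt{mk})$. As $f(0)$ depends only
on~$W$, this proves~(2).

Together, (1) and (2) give $\Prob[\angle(L,W)<\alpha]\le\sqrt{mk}\,\alpha$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

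\appendix

\section{Recovering the Grassmannian tube bound}

Let $C$ be regular and $0\le\alpha\le\frac\pi2$. The \emph{primal} and \emph{dual tubes}
$\mathcal T^{P}(\alpha)$ and $\mathcal T^{D}(\alpha)$ consist of those $W$ in $\mathcal P_m(C)$ and
$\mathcal D_m(C)$, respectively, for which $d_p(W,\Sigma_m(C))\le\sin\alpha$. By
\cite[Thm.~1.8]{AB12}, they coincide with the geodesic tubes of radius $\alpha$ used
in~\cite{AB15}. The intrinsic volumes of $C$ are defined by continuous extension from polyhedral
cones, with respect to the Hausdorff metric on the sphere \cite[\S6.5]{SW}. Put
\[
 \gamma_j:=\frac{\Gamma(\frac{j+1}2)\,\Gamma(\frac{n-j+1}2)}{\Gamma(\frac m2)\,\Gamma(\frac k2)},
 \qquad I_{n,i}(\alpha):=\int_0^\alpha(\cos\rho)^i(\sin\rho)^{n-2-i}\,d\rho ,
\]
and, for $0\le a<m$ and $0\le b<k$,
\[
 T_{a,b}:=4\binom{m-1}{a}\binom{k-1}{b}\,\gamma_{m-a+b}\,V_{m-a+b}(C)\,I_{n,a+b}(\alpha)\;\ge\;0 .
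\]
After the substitution $i=a+b$, $j=m-1-a+b$, the bound of \cite[Thm.~1.5]{AB15} for the measure of
either tube reads $\sum_{a,b}T_{a,b}$. We show that a single row or column of this array is enough.

\begin{thm}
We have
\[
 \Prob[W\in\mathcal T^{P}(\alpha)]\le\sum_{b=0}^{k-1}T_{m-1,b},\qquad
 \Prob[W\in\mathcal T^{D}(\alpha)]\le\sum_{a=0}^{m-1}T_{a,k-1}.
\]
\end{thm}

Here we use one further classical fact, the null distribution of canonical correlations
\cite[Cor.~11.3.3]{Mui}. Consider two subspaces of $\R^n$ of dimensions $p\le q$ with $p+q\le n$,
one fixed and the other uniformly random. Their principal angles
$0\le\theta_1\le\dots\le\theta_p\le\frac\pi2$ have the joint density
\begin{equation}\label{eq:dens}
 c_{p,q}\prod_{i}(\cos\theta_i)^{q-p}(\sin\theta_i)^{n-p-q}
 \prod_{i<l}(\cos^2\theta_i-\cos^2\theta_l),
\end{equation}
where
\[
 c_{p,q}:=\prod_{i=0}^{p-1}
 \frac{2\sqrt\pi\;\Gamma(\frac{n-i}2)}
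      {\Gamma(\frac{p-i}2)\,\Gamma(\frac{q-i}2)\,\Gamma(\frac{n-q-i}2)} .
\]

\begin{proof}
Let $1\le j\le k$, $p:=\min\{j,m\}$ and $q:=\max\{j,m\}$. We bound the density of
$\theta_1=\angle(\R^j,W)$ by the method that Edelman~\cite{Ed} and Chen and Dongarra~\cite{CD} use
for Wishart matrices. In~\eqref{eq:dens}, estimate
$\cos^2\theta_1-\cos^2\theta_l\le\cos^2\theta_1\sin^2\theta_l$ for $l\ge2$, and drop the constraint
$\theta_1\le\theta_2$. The factors containing $\theta_2,\dots,\theta_p$ are then those
of~\eqref{eq:dens} for the dimensions $p-1$ and $q-1$, so they integrate to $1/c_{p-1,q-1}$. The
density of $\theta_1$ is thus at most $(\cos\theta_1)^{m+j-2}(\sin\theta_1)^{k-j}$ times
\[
 \frac{c_{p,q}}{c_{p-1,q-1}}
 =\frac{2\sqrt\pi\;\Gamma(\frac{k+1}2)\,\Gamma(\frac{n-j+1}2)}
   {\Gamma(\frac m2)\,\Gamma(\frac j2)\,\Gamma(\frac{k-j+1}2)\,\Gamma(\frac{k-j+2}2)}
 =2\binom{k-1}{j-1}\gamma_j ,
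\]
where the last step is the duplication formula. Consequently, the right-hand side
of~\eqref{eq:comp} is at most $\sum_{j=1}^kT_{m-1,j-1}$.

The cones $C_N$ of Section~\ref{se:main} converge to $C$ in the Hausdorff metric, so
\eqref{eq:comp} extends to $C$ by Fatou's lemma. We may also replace $\angle(C,W)<\alpha$ by
$\angle(C,W)\le\alpha$. For $\alpha<\frac\pi2$ this follows from the continuity of the bound
in~$\alpha$, and the angle $\frac\pi2$ does not occur because $C$ has interior points.

By Lemma~\ref{le:dist}, every $W\in\mathcal T^{P}(\alpha)\setminus\Sigma_m(C)$ satisfies
$0<\angle(C,W)\le\alpha$. Moreover, $\Sigma_m(C)$ is a null set by Theorem~\ref{thm:main}. This
proves the first inequality. The second is the first one applied to $\breve C$ and $W^\perp$,
using $V_j(\breve C)=V_{n-j}(C)$ (see~\cite[\S2]{MT}) and $\gamma_j=\gamma_{n-j}$.
\end{proof}

\end{document}
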